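# One Node per Query: A Short Regret Proof for Joint Execution and Verification in LLM Task Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that splits a query into subtasks and routes them to different LLMs must learn which model suits which subtask, and may have to pay a verifier for every label. The JOVE policy of Zhang et al. (2026) chooses executors and verifications together, and its main theorem bounds the quality-learning regret by $O(T^{2/3}[\log(1+T)]^{5/6})$. The known proof, however, rests on two auxiliary lemmas, one on batched matrix updates and one on the length of the horizon. We give a half-page proof that needs neither. The regret of a query is bounded at a single node, and the information gained at that node is bounded by a log-determinant increment, which telescopes. We recover the theorem for the same policy, assumptions and verification weights, with a slightly smaller constant and for every horizon.

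## 1 Introduction

Large language models (LLMs) differ in price, speed and skill, so it can pay to assign the subtasks of one query to different models. Running a model does not show whether its answer is right. JOVE (Zhang et al., 2026) therefore buys correctness labels for selected outputs. For each query it maximizes an optimistic quality score, plus an information-gain bonus for the labels it buys, minus a priced cost. Theorem 3.5 of that paper gives a sublinear regret bound when the weight of the bonus lies in an explicit interval.

The original analysis combines three tools. (1) A confidence ellipsoid makes the quality scores optimistic. (2) A threshold rule shows that uncertain outputs are verified. (3) A batched potential lemma bounds the total squared uncertainty of all verified nodes. The third tool introduces a batching constant, and a further lemma on the horizon is used to absorb it. **Our question** is whether the proof needs to account for all nodes in the first place.

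**Challenges and our approach.** (1) The first difficulty is that all nodes of a query are scored with the same information matrix, so the *sum* of their information gains can exceed what the query teaches the learner. JOVE's objective, however, contains the *average* over nodes. An average is at most its largest term, and one label cannot carry more information than the batch containing it. We thus keep one node per query. (2) The second difficulty is that unverified nodes incur regret without providing information. A scalar inequality bounds the uncertainty of any node by a fixed threshold plus a multiple of the information bought there. Estimation error and verification bonus are then paid for by the same telescoping sum.

This paper makes two contributions.

- **A short proof at full strength.** We prove the JOVE regret theorem from one inequality per query (Appendix A.2). The only probabilistic input is the standard confidence bound that the original proof also uses, and we include its proof (Appendix A.1).
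- **Fewer conditions.** The argument removes the hypothesis $T\ge 8d\log(8n_{\max})$ and also gives a bound for every positive verification weight.

## 2 Related Work

**Optimism and determinant potentials.** Confidence ellipsoids and telescoping log-determinants are standard in linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011), and Srinivas et al. (2010) express regret through information gain. For rounds with several observations, Qin et al. (2014), as corrected by Oetomo et al. (2019), bound the growth of the determinant from below in terms of the squared uncertainties in the batch. We need only the one-observation case, which is monotonicity of the determinant. Bounding the regret of a batch through one member also occurs in parallel Gaussian-process optimization (Contal et al., 2013).

**Selective and paid feedback.** Requesting a label when a least-squares uncertainty exceeds a threshold is a known selective-sampling rule (Cesa-Bianchi et al., 2009). Tucker et al. (2023) establish the $T^{2/3}$ rate for bandits with priced observations. Wei et al. (2026) and Wu (2026) study LLM applications in which the number of labels is limited. The closest work is Zhang et al. (2026), whose proof is the only earlier one of this theorem that we know. We take from them the optimistic comparison, the threshold, and the observation that nodes above it are verified, and we reprove each. Our contribution is the shorter route from these ingredients to the theorem.

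## 3 Method

We first recall the allocation problem (Section 3.1) and the JOVE policy (Section 3.2), both due to Zhang et al. (2026). We then state the regret guarantee (Section 3.3).

### 3.1 Problem formulation

Query $t$ arrives with a task graph on a node set $\mathcal N_t$ of size $n_t$. An allocation $(\mathbf a,\mathbf h)$ gives each node $i$ an executor $a^i$ and a verification decision $h^i\in\{0,1\}$.

**Feasible allocations.** Let $\mathcal X_t$ be the finite set of executor vectors that satisfy the estimated latency constraints. These constraints do not involve verification. The allocations allowed by JOVE's mixed-integer program therefore form the set $\mathcal X_t\times\{0,1\}^{\mathcal N_t}$.

**Priced cost.** With estimated execution costs $\hat m_t^i(a)$ and verification costs $\hat{\widetilde m}_t^i$, an allocation has estimated cost

$$
\hat C_t(\mathbf a,\mathbf h)=\sum_{i\in\mathcal N_t}\bigl[\hat m_t^i(a^i)+h^i\hat{\widetilde m}_t^i\bigr],
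$$

charged at the budget price $\lambda_t$. The sets $\mathcal X_t$, the estimates and the prices may depend on the history in any way, so their update rules play no role below.

### 3.2 Online estimation and verification-aware allocation

**Model quality estimation.** Executor $a$ at node $i$ has a feature vector $\phi_t^i(a)\in\mathbb R^d$ and an unknown expected correctness $\bar y_t^i(a)$. Let $\mathcal D_t$ list the feature–label pairs bought in queries $1,\dots,t$. The ridge statistics are

$$
G_t=\lambda_{\rm reg}\mathrm{Id}+\sum_{(\phi,\hat y)\in\mathcal D_t}\phi\phi^\top,
\qquad
\hat\theta_{t+1}=G_t^{-1}\sum_{(\phi,\hat y)\in\mathcal D_t}\phi\,\hat y .
$$

Write $\|v\|_G=\sqrt{v^\top Gv}$. The uncertainty, information gain and optimistic score are

$$
u_t^i(a)=\|\phi_t^i(a)\|_{G_{t-1}^{-1}},
\qquad
I_t^i(a)=\tfrac12\log\bigl(1+u_t^i(a)^2\bigr),
$$

$$
\mathrm{UCB}_t^i(a)=\mathrm{clip}\bigl(\phi_t^i(a)^\top\hat\theta_t+\beta_tu_t^i(a),\,0,\,1\bigr).
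$$

For $\delta_{\rm conf}\in(0,1)$ and the constants of Assumption 3.1, the confidence radius is

$$
\beta_t=\sqrt{\lambda_{\rm reg}}\,S+R\sqrt{2\log\frac1{\delta_{\rm conf}}+d\log\Bigl(1+\frac{|\mathcal D_{t-1}|L^2}{d\lambda_{\rm reg}}\Bigr)}. \tag{1}
$$

**Verification-aware allocation.** Given a weight $k_v>0$, JOVE plays a feasible allocation $(\mathbf a_t,\mathbf h_t)$ that maximizes

$$
W_t(\mathbf a,\mathbf h)=\frac1{n_t}\sum_{i\in\mathcal N_t}\bigl[\mathrm{UCB}_t^i(a^i)+k_vh^iI_t^i(a^i)\bigr]-\lambda_t\hat C_t(\mathbf a,\mathbf h). \tag{2}
$$

### 3.3 Regret Analysis

We work under the two assumptions of the original theorem.

**Assumption 3.1 (Quality and feedback).** For a fixed $\theta^\star$ with $\|\theta^\star\|_2\le S$, every candidate satisfies $\bar y_t^i(a)=\phi_t^i(a)^\top\theta^\star\in[0,1]$ and $\|\phi_t^i(a)\|_2\le L$, where $L>0$. A verified node returns the label $\bar y_t^i(a_t^i)+\varepsilon_t^i$ before the next allocation. The error $\varepsilon_t^i$ is centered and $R$-sub-Gaussian given the selections and all earlier observations, including earlier labels of the same query.

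**Assumption 3.2 (Allocation regularity).** We have $\lambda_{\rm reg}\ge L^2$. For each $t\le T$, the set $\mathcal X_t$ is nonempty, Eq. 2 is maximized exactly, and

$$
1\le n_t\le n_{\max},\qquad 0\le\lambda_t\le\lambda_{\max},\qquad 0\le\hat{\widetilde m}_t^i\le\widetilde m_{\max}.
$$

**Benchmark policy.** The benchmark knows $\theta^\star$ and faces JOVE's feasible sets, cost estimates and prices. Its objective and the regret of query $t$ are

$$
J_t(\mathbf a,\mathbf h)=\frac1{n_t}\sum_{i\in\mathcal N_t}\bar y_t^i(a^i)-\lambda_t\hat C_t(\mathbf a,\mathbf h),
\qquad
r_t=\max J_t-J_t(\mathbf a_t,\mathbf h_t),
$$

where the maximum is over feasible allocations. Set $\mathcal R_T=\sum_{t=1}^Tr_t$.

**Theorem 3.3 (The verification-weight interval, for every horizon).** *Let Assumptions 3.1–3.2 hold, and let $T\ge1$ and $\delta_{\rm conf}\in(0,1)$. Put $c_v=\lambda_{\max}\widetilde m_{\max}>0$ and*

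$$
C_{\rm bat}=\Bigl(1+\frac{(n_{\max}-1)L^2}{\lambda_{\rm reg}}\Bigr)\Bigl(1+\frac{L^2}{\lambda_{\rm reg}}\Bigr),
\qquad
\Gamma_T=C_{\rm bat}\,d\log\Bigl(1+\frac{n_{\max}TL^2}{d\lambda_{\rm reg}}\Bigr),
$$

$$
K_T=\frac{2n_{\max}c_v}{\log\bigl(1+(\Gamma_T/(n_{\max}T))^{2/3}\bigr)}.
$$

*If JOVE runs with a fixed weight $k_v\in[K_T,2K_T]$, then with probability at least $1-\delta_{\rm conf}$,*

$$
\mathcal R_T\le\Bigl(4n_{\max}c_v+3\max_{t\le T}\beta_t\Bigr)(n_{\max}T)^{2/3}\,\Gamma_T^{1/3}. \tag{3}
$$

*With the problem constants and $\delta_{\rm conf}$ held fixed, the right side is $O(T^{2/3}[\log(1+T)]^{5/6})$. The proof is in Appendix A.2.*

Theorem 3.5 of Zhang et al. (2026) is this statement with $4$ in place of $3$ and with the added hypothesis $T\ge8d\log(8n_{\max})$. It follows immediately.

**Interpretation.** Let $\beta=\max_{t\le T}\beta_t$ and $\tau=(\Gamma_T/(n_{\max}T))^{1/3}$. The proof shows that every query obeys

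$$
r_t\le2\beta\tau+\Bigl(\frac\beta\tau+\frac{k_v}2\Bigr)\log\frac{\det G_t}{\det G_{t-1}}. \tag{4}
$$

The first term pays for uncertainty below the threshold $\tau$, which JOVE may leave unverified. Any further regret must be matched by growth of the log-determinant, and the total growth is only logarithmic in $T$.

## 4 Comparison with the Original Proof

Both proofs begin with optimism and the threshold rule. Table 1 compares what follows.

| Task | Zhang et al. (2026, Appendix A.2.3) | This paper |
|---|---|---|
| Handling several labels per query | A four-step lemma builds intermediate matrices within each query, compares them with $G_{t-1}$, and inverts the comparison. | One node is kept, and $G_t\succeq G_{t-1}+h\phi\phi^\top$. |
| Summing the bonuses | Gains are bounded by squared uncertainties, which are bounded by logarithms again. | The gain is already at most half a log-determinant increment. |
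| Summing the uncertainties | The nodes are partitioned and two sums are estimated. | The pointwise bound $u\le\tau+hI/\tau$ joins the same telescoping sum. |
| Reaching the stated constants | A three-step lemma derives $\Gamma_T\le n_{\max}T$ from the horizon condition. | The bounds $x/2\le\log(1+x)$ on $[0,1]$ and $\log(1+x)\le x$ suffice. |

*Table 1: The two arguments after their common starting point.*

Neither auxiliary lemma is reproved in another form. We never bound the sum of squared uncertainties over all verified nodes, and we allow $\Gamma_T>n_{\max}T$. The constant $C_{\rm bat}$ is kept only to match the original statement, and all we use about it is $C_{\rm bat}\ge1$.

## 5 Conclusion

Because JOVE averages quality and information gain over a task graph, its regret can be analyzed at one node per query. This reduces the main theorem to a single telescoping inequality and shows that the guarantee holds without a minimum horizon.

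## A Appendix

### A.1 The confidence bound

This subsection is standard and common to both proofs. Zhang et al. cite the following lemma. We add the usual mixture argument for completeness.

**Lemma A.1 (Abbasi-Yadkori et al., 2011, Theorem 2).** *Let $(\mathscr F_j)_{j\ge0}$ be a filtration. Let $x_j\in\mathbb R^d$ be $\mathscr F_{j-1}$-measurable, and let $\varepsilon_j$ be $\mathscr F_j$-measurable with $\mathbb E[e^{q\varepsilon_j}\mid\mathscr F_{j-1}]\le e^{q^2R^2/2}$ for all real $q$. For $\lambda_{\rm reg}>0$ and $\|\theta^\star\|_2\le S$, set*

$$
V_m=\lambda_{\rm reg}\mathrm{Id}+\sum_{j\le m}x_jx_j^\top,
\qquad
\vartheta_m=V_m^{-1}\sum_{j\le m}x_j(x_j^\top\theta^\star+\varepsilon_j).
$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$, all $m\ge0$ satisfy*

$$
\|\vartheta_m-\theta^\star\|_{V_m}\le\sqrt{\lambda_{\rm reg}}\,S+R\sqrt{2\log(1/\delta)+\log(\det V_m/\det V_0)}.
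$$

*Proof.* Let $\xi_m=\sum_{j\le m}\varepsilon_jx_j$. Since $\vartheta_m-\theta^\star=V_m^{-1}(\xi_m-\lambda_{\rm reg}\theta^\star)$, the left side is at most $\sqrt{\lambda_{\rm reg}}S+\|\xi_m\|_{V_m^{-1}}$. If $R=0$, then $\xi_m=0$ almost surely. Otherwise, for each $w\in\mathbb R^d$, the process $\exp\bigl(w^\top\xi_m/R-\frac12\sum_{j\le m}(w^\top x_j)^2\bigr)$ is a nonnegative supermartingale starting at $1$. So is its average over a centered Gaussian $w$ with covariance $V_0^{-1}$. Completing the square shows that this average equals

$$
(\det V_0/\det V_m)^{1/2}\exp\bigl(\|\xi_m\|_{V_m^{-1}}^2/(2R^2)\bigr).
$$

By Ville's maximal inequality, it never exceeds $1/\delta$ with probability at least $1-\delta$. Taking logarithms gives the claim. ∎

**Application to $\beta_t$.** We have $\operatorname{tr}G_t\le d\lambda_{\rm reg}+|\mathcal D_t|L^2$, so the AM–GM inequality for the eigenvalues gives

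$$
\log\frac{\det G_t}{\det G_0}\le d\log\Bigl(1+\frac{|\mathcal D_t|L^2}{d\lambda_{\rm reg}}\Bigr). \tag{5}
$$

Give each query $n_{\max}$ consecutive indices $j$. Fill them with the features and errors of its verified nodes, and pad with zeros. Let $\mathscr F_{j-1}$ contain all selections and observations preceding the label at index $j$. Lemma A.1 applies by Assumption 3.1, and $(V_m,\vartheta_m)=(G_{t-1},\hat\theta_t)$ at $m=(t-1)n_{\max}$.

By Eqs. 1 and 5, with probability at least $1-\delta_{\rm conf}$ we therefore have $\|\hat\theta_t-\theta^\star\|_{G_{t-1}}\le\beta_t$ for all $t\le T$. On this event, Cauchy–Schwarz places each unclipped score in $[\bar y,\bar y+2\beta_tu]$. Clipping keeps it there because $\bar y\in[0,1]$. Hence

$$
0\le\mathrm{UCB}_t^i(a)-\bar y_t^i(a)\le2\beta_tu_t^i(a)\qquad\text{for all }t\le T\text{ and all }i,a. \tag{6}
$$

### A.2 Proof of Theorem 3.3

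Fix an outcome on which Eq. 6 holds. Write

$$
n=n_{\max},\qquad N=nT,\qquad \beta=\max_{t\le T}\beta_t,\qquad \tau=(\Gamma_T/N)^{1/3},
$$

so that $K_T=2nc_v/\log(1+\tau^2)$. Recall that $\log(1+x)\ge x/2$ for $x\in[0,1]$.

*Step 1: Reduce the query to one node.* By Eq. 6 and nonnegativity of the bonus, $J_t\le W_t$ at every allocation. Thus $\max J_t\le W_t(\mathbf a_t,\mathbf h_t)$, and

$$
r_t\le(W_t-J_t)(\mathbf a_t,\mathbf h_t)\le\frac1{n_t}\sum_{i\in\mathcal N_t}\bigl[2\beta u_t^i(a_t^i)+k_vh_t^iI_t^i(a_t^i)\bigr].
$$

Choose a node $i$ with the largest summand. Let $\phi,u,I,h$ be its feature vector, uncertainty, information gain and verification decision. Then

$$
r_t\le2\beta u+k_vhI. \tag{7}
$$

*Step 2: Bound its uncertainty by the information bought.* We claim that

$$
u\le\tau+hI/\tau. \tag{8}
$$

If $h=0$, switching to $h=1$ is feasible and cannot increase $W_t$. Together with $k_v\ge K_T$, this gives

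$$
k_vI\le n_t\lambda_t\hat{\widetilde m}_t^i\le nc_v\le\tfrac{k_v}2\log(1+\tau^2),
$$

so $u\le\tau$. If $h=1$, then $u^2\le L^2/\lambda_{\rm reg}\le1$ gives $I\ge u^2/4$, and AM–GM gives $u\le\tau+u^2/(4\tau)\le\tau+I/\tau$.

*Step 3: Telescope.* Since $G_t\succeq G_{t-1}+h\phi\phi^\top\succ0$,

$$
\log\frac{\det G_t}{\det G_{t-1}}\ge\log\frac{\det(G_{t-1}+h\phi\phi^\top)}{\det G_{t-1}}=\log(1+hu^2)=2hI.
$$

Eqs. 7 and 8 give $r_t\le2\beta\tau+(\beta/\tau+k_v/2)\cdot2hI$, so Eq. 4 follows. Summing it over $t$ and using Eq. 5 with $|\mathcal D_T|\le N$ yields

$$
\mathcal R_T\le2\beta\tau T+\Bigl(\frac\beta\tau+\frac{k_v}2\Bigr)\Lambda,
\qquad
\Lambda:=d\log\Bigl(1+\frac{NL^2}{d\lambda_{\rm reg}}\Bigr). \tag{9}
$$

*Step 4: Substitute the weight.* Let $s=(\Lambda/N)^{1/3}$. Then $s\le\tau$ because $C_{\rm bat}\ge1$, and $s\le1$ because $\Lambda\le NL^2/\lambda_{\rm reg}\le N$. Therefore

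$$
\frac1\tau\le\frac1{s^2},
\qquad
\frac{k_v}2\le K_T\le\frac{2nc_v}{\log(1+s^2)}\le\frac{4nc_v}{s^2}.
$$

As $\Lambda=Ns^3$, Eq. 9 becomes

$$
\mathcal R_T\le2\beta\tau T+(\beta+4nc_v)Ns\le(3\beta+4nc_v)N\tau .
$$

This is Eq. 3, since $N\tau=N^{2/3}\Gamma_T^{1/3}$. The stated rate follows from $\beta=O(\sqrt{\log(1+T)})$ and $\Gamma_T=O(\log(1+T))$. ∎

### A.3 Other weights and scope

**Other verification weights.** Steps 1–3 use only $\tau>0$ and $k_v\log(1+\tau^2)\ge2nc_v$. Eq. 9 thus holds for every $k_v>0$ with $\tau=(e^{2nc_v/k_v}-1)^{1/2}$. For fixed problem constants, $k_v\ge1$ and $T\ge2$, it reads

$$
\mathcal R_T=O\Bigl(T\sqrt{(\log T)/k_v}+\sqrt{k_v}\,(\log T)^{3/2}+k_v\log T\Bigr).
$$

The regret is therefore sublinear whenever $k_v=\omega(\log T)$ and $k_v=o(T/\log T)$. The choice $k_v=T^{2/3}(\log T)^{-1/3}$ gives $O((T\log T)^{2/3})$.

**Scope.** Like the original theorem, Theorem 3.3 measures regret under JOVE's own resource estimates and prices. It does not certify the true budget or latency constraints. Although it holds for all $T$, it may be numerically loose on short runs.
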